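\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Loss surfaces with Betti numbers exponential in\\ the product of samples, width and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a sigmoidal network with $L$ layers of width $h$, trained on $m$ samples, is a Pfaffian function with a chain of length $\ell=mh(L-1)$. Bucarelli, D'Inverno, Bianchini, Scarselli and Silvestri used this fact to bound the Betti numbers of its sublevel sets, obtaining an estimate with leading factor $2^{\ell(\ell-1)/2}$. We prove that their estimate cannot be improved beyond $2^{\Omega(\ell)}$, even if only connected components are counted. Once the width exceeds an absolute constant, this holds at every depth $L\ge5$ as soon as $m$ is at least a constant multiple of $h$. At width three, $15L$ samples give $2^{L(L-4)/2}$ components. The input dimension is at most $m$. The lower bounds persist under small perturbations of the data and under a small $\ell_2$ regularization term.
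\end{abstract}

\section{Introduction}

The behavior of gradient-based training depends on the shape of the loss function $\Loss$. One way to describe this shape is through the topology of the sublevel sets $S_c=\{\theta:\Loss(\theta)\le c\}$. For instance, a descent path can never leave the connected component of $S_c$ in which it starts.

Bucarelli et al.\ \cite{BDBSS} measure the complexity of $\Loss$ by the sum $B(S_c)$ of the Betti numbers. For a sigmoidal network with $L$ layers of width $h$ and $m$ samples, they build a Pfaffian chain with one function for each pair of a hidden neuron and a sample. Its length is
\[
\ell=mh(L-1).
\]
When the width and the input dimension are at most $m$, their estimate gives $B(S_c)\le 2^{O(\ell^2)}$. They note that it is not tight, and propose the number of components $b_0(S_c)$ as a more informative quantity to bound.

One might expect a large improvement. The $\ell$ functions of the chain are far from arbitrary, since all samples share the same weights. Moreover, if $m$ is fixed and $L$ grows, the network has many more parameters than samples, which is usually thought to simplify the landscape. This leads to two questions.
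\begin{enumerate}
\item \textit{Must the full product of samples, width and depth appear in the exponent?}
\item \textit{Can it be avoided by counting only components, or by passing to very deep networks?}
\end{enumerate}

\subsubsection*{Our contribution}

We answer yes to the first question and no to the second.
\begin{itemize}
\item We construct datasets whose set of global minima has $2^{\Omega(mhL)}$ compact components. The implied constant is absolute.
\item Above a constant width, the construction needs only $m\ge Ch$ samples, whatever the depth.
\item At width three, $15L$ samples give $2^{L(L-4)/2}$ components.
\item The bounds hold for an open set of datasets and an interval of levels, with or without a small $\ell_2$ term.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the notation. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:concl} discusses their limits. The proofs are in the Appendix.

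\section{Related Work}\label{sec:related}

We know of two ways to obtain exponentially many separated minima for a sigmoidal loss. Auer, Herbster and Warmuth \cite{AHW} showed that a single neuron with $n_0$ inputs can have $\lfloor m/n_0\rfloor^{n_0}$ local minima, which is $2^{\Theta(m)}$ for the best $n_0$. Their idea of placing independent problems on different input coordinates is used here too. Myrisiotis \cite{Myr} recently adapted it to count components for one ReLU. Secondly, Fefferman's identifiability theorem \cite{Fef} yields isolated global minima once there are as many samples as parameters; see \cite{GT} for recent results on the rank of the parametrization. The symmetric copies of such a minimum give $(2^hh!)^{L-1}$ components. These two exponents are of order $m$ and $hL\log h$, whereas ours is of order $mhL$.

For overparameterized networks, Cooper \cite{Coo} proved that the interpolating parameters generically form a manifold of codimension $m$. Nguyen \cite{Ngu19,Ngu21} proved that a sufficiently wide layer connects the sublevel sets, for activations such as the leaky ReLU, and asked whether depth alone can do so. Ding, Li and Sun \cite{DLS} constructed suboptimal local minima at arbitrary depth and width. They choose residuals that cancel the first-order terms and give the second-order terms a sign. We use the same principle. In our setting it has to isolate all the weights of a highly oscillating network, with a number of samples that does not depend on the depth.

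In the input space, Bianchini and Scarselli \cite{BS} showed that Betti numbers of decision regions can be exponential in the depth; later bounds include \cite{EG,Gha}. The iteration of a folding map, which we also use, goes back to \cite{BS,MPCB,Tel}. Finally, Bickerton et al.\ \cite{Bic} studied the sharpness of Khovanskii's bound \cite{Kho}, on which \cite{BDBSS} ultimately rests. They constructed Pfaffian functions of one variable whose number of zeros is exponential in the chain length. Their chains are designed for that purpose, while the chain of a loss function is dictated by the architecture.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Feedforward neural networks ---}
We consider fully connected networks with $n_0$ inputs, $N=L-1$ hidden layers of width $h$, and one linear output. Write $\hat z=(1,z)$, and let $W^l=[b^l,\tilde W^l]$ be the augmented weight matrices. Then
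\[
z^0=x,\qquad a^l=W^l\hat z^{l-1},\qquad z^l=\tanh(a^l)\quad(1\le l\le N),\qquad f_\theta(x)=W^L\hat z^N .
\]
All entries of $\theta=(W^1,\dots,W^L)$ are trainable. The \emph{tail} of the network is the analytic map $G:\R^h\to\R$ that sends $z^1$ to the output. The all-ones vector is $\one$, and the coordinate vectors are $\mathbf e_i$.

\paragraph{Loss functions and Betti numbers ---}
Unless stated otherwise, $\Loss(\theta)=\frac1m\sum_{i=1}^m(f_\theta(x_i)-y_i)^2$. Since $B(S_c)\ge b_0(S_c)$, it suffices to bound the number of components from below. A \emph{box} is a product of nondegenerate compact intervals.

\begin{definition}
A \emph{trap} is a box $Q$ in parameter space such that $\Loss$ vanishes somewhere in $Q$ and nowhere on $\partial Q$.
\end{definition}

Disjoint traps contain distinct compact components of the set $S_0$ of global minima.

\paragraph{Folding networks ---}
Traps will be obtained from networks whose tail has many separated peaks.

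\begin{definition}\label{def:fold}
A network with $n_0=h$ is \emph{$P$-folding} if $\tilde W^1$ is invertible and there is a set $J$ of first-layer neurons, with $2\le|J|<h$, such that:
\begin{itemize}
\item[(F1)] $\partial_jG(\one)>0$ for every $j\in J$;
\item[(F2)] there are $\bar z\in\{\pm1\}^J$, $\bar y\in\R$ and disjoint boxes $\Pi_1,\dots,\Pi_P\subset(-1,1)^{J^c}$ such that, for each $s$, the function $G(\bar z,\cdot)$ is less than $\bar y$ on $\partial\Pi_s$ and greater than $\bar y$ at some point of $\Pi_s$.
\end{itemize}
\end{definition}

This is an open condition on $\theta$.

\paragraph{Identifiability ---}
The following result is needed only for small widths.

\begin{theorem}[Fefferman \cite{Fef}]\label{th:fef}
For each architecture there is an open dense set of parameters with the following property. Two parameters in this set that realize the same function differ only by permutations of the neurons within hidden layers and by sign changes of hidden neurons.
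\end{theorem}

In \cite{Fef} the activation is rescaled and is also applied to the output. Neither convention affects this statement.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $L\ge5$, and suppose that
\[
\text{(a) } h\ge10^5 \text{ and } m\ge Ch,\qquad\text{or}\qquad\text{(b) } h\ge3\text{ and } m\ge C(h+L).
\]
Then some dataset of $m$ samples, of input dimension $n_0\le m$, has at least $2^{mh(L-1)/C}$ disjoint traps. In particular,
\[
B(S_0)\ \ge\ b_0(S_0)\ \ge\ 2^{\ell/C}.
\]
In case (a), $n_0$ depends only on $m$ and $h$.
\end{theorem}

The constant $C$ is very large and has not been optimized. At the smallest width the numbers are modest.

\begin{theorem}\label{th:three}
For $h=3$ and every $L\ge5$, some dataset of $15L$ samples in $\R^{L+3}$ has at least $2^{L(L-4)/2}$ disjoint traps.
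\end{theorem}

In the range of Theorem~\ref{th:main}, the worst cases over levels and over datasets with $n_0\le m$ therefore satisfy
\[
\Omega(\ell)\ \le\ \log\max b_0(S_c)\ \le\ \log\max B(S_c)\ \le\ O(\ell^2),
\]
where the last inequality is from \cite{BDBSS}.

For fixed $m$, $h$ and $n_0$ as in case (a), the number of components can grow exponentially in $L$, at a rate proportional to $mh$. So no depth chosen in terms of $m$ and $h$ guarantees connected sublevel sets. For $\tanh$, this answers the worst-case form of the question in \cite{Ngu19}; the dataset is allowed to depend on $L$. Furthermore, the exponents $h^2$ and $L^2$, which appear in \cite{BDBSS} for fixed $m$, are actually reached with $m=O(h)$ and $m=O(L)$ samples, respectively.

Both theorems rest on the following three statements. The first shows that, once a folding network has been isolated, every three further samples multiply the number of traps by $P$.

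\begin{proposition}\label{pr:amp}
Suppose that a $P$-folding network $\theta^*$ is an isolated point of $S_0$ for a dataset of $m_0$ samples in $\R^h$. Then, for every $k\ge1$, some dataset of $m_0+3k$ samples in $\R^{h+k}$ has $P^k$ disjoint traps.
\end{proposition}

From now on, $L\ge5$ and $r=\lfloor N/2\rfloor-1$.

\begin{proposition}\label{pr:narrow}
For $h\ge3$, the hypothesis of Proposition~\ref{pr:amp} can be met with $P=2^r$ and $m_0=(h+1)(hN+1)$.
\end{proposition}

\begin{proposition}\label{pr:wide}
For $h\ge10^5$, the hypothesis of Proposition~\ref{pr:amp} can be met with $P=2^{r\lfloor h/10^5\rfloor}$ and $h<m_0\le C_0h$. Here $C_0$ is absolute and $m_0$ does not depend on $L$.
\end{proposition}

Proposition~\ref{pr:wide} is the main step. It isolates about $h^2L$ parameters with $O(h)$ equations, so it must use second-order terms. We take a network whose neurons are all saturated. On each sample, a few chosen neurons are less saturated than the others and dominate the gradient. Their saturation levels in consecutive layers add up to a constant. As a result, the gradients of these samples decay at the same rate through the network, and the same samples constrain every layer.

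\begin{remark}
The condition $m\ge Ch$ has the right order for traps. If $m\le h$, the output weights can move along a line without changing any prediction, so no trap exists. The exponent $\ell$ is also the largest that algebraic behavior would allow. For a fixed polynomial activation and $h,n_0\le m$, introduce one variable for each hidden neuron and sample. Then $S_c$ is homeomorphic to a subset of $\R^{O(\ell)}$ defined by one equation and one inequality of bounded degree, and Milnor's bound \cite{Mil} gives $B(S_c)\le2^{O(\ell)}$.
\end{remark}

\subsection{Regularization terms and other losses}

Let $\Omega$ be the $\ell_2$ regularization term.

\begin{corollary}\label{cor:stable}
Suppose that a dataset has $M$ disjoint traps. Then there are $0<c_1<c_2$ and $\lambda_0>0$ such that
\[
b_0\big(\{\theta:\Loss(\theta)+\lambda\Omega(\theta)\le c\}\big)\ge M
\]
for all $c\in[c_1,c_2]$, all $\lambda\in[0,\lambda_0]$ and all sufficiently close datasets. The same conclusion holds for logistic hidden units. After the logistic function is applied to the targets, it also holds for a logistic output unit, with either the MSE or the binary cross-entropy (BCE) loss.
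\end{corollary}

\section{Conclusions}\label{sec:concl}

The length of the Pfaffian chain in \cite{BDBSS} reflects real complexity of the loss. Each pair of a neuron and a sample can contribute a constant factor to the number of components. Hence a general bound on $B(S_c)$, or on $b_0(S_c)$, can at best lower the exponent from $\ell^2$ to $\ell$.

We do not prove a matching upper bound for $\tanh$. Such a bound would agree with the suggestion in \cite{Bic} that Khovanskii's estimate may hold with an exponent linear in the chain length. Our input dimension grows with $m$, so we do not determine the growth in $m$ for a completely fixed architecture. The examples use large weights, and the barriers between components may be very low. Skip connections, and the BCE loss with targets in $\{0,1\}$, are not covered.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{pr:amp}}

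Use the notation of Definition~\ref{def:fold} for $\theta^*$, and put $p_j=\partial_jG(\one)>0$ for $j\in J$. Split vectors according to $(J,J^c)$. For $t>0$, set $a=(t\one,2t\one)$ and $a'=(t\bar z,0)$, and define $F^t:\R^h\to\R^3$ by
\[
F^t(w)=\Big(\tfrac{e^{2t}}2\big[G(\one)-G(\tanh(a-w))\big],\ \tfrac{e^{2t}}2\big[G(\one)-G(\tanh(a+w))\big],\ G(\tanh(a'+w))\Big).
\]
Since $\tanh s=1-2e^{-2s}+O(e^{-4s})$ as $s\to\infty$, the maps $F^t$ converge uniformly on compact sets to
\[
F(w)=\Big(\sum_{j\in J}p_je^{2w_j},\ \sum_{j\in J}p_je^{-2w_j},\ G(\bar z,\tanh w_{J^c})\Big).
\]
Choose $w^*\in(-1,1)^J$ with two different coordinates, and so small that
\[
\sum_{j\in J}p_j(\cosh2w_j^*-1)<(\cosh2-1)\min_{j\in J}p_j.
\]
Put $y^*=(F_1(w^*),F_2(w^*),\bar y)$ and $Q_s=[-1,1]^J\times\artanh(\Pi_s)$. We claim that, for large $t$, the equation $F^t=y^*$ has a solution in each $Q_s$ and none on $\partial Q_s$.

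At each point of $\partial Q_s$, either $F_1+F_2>y_1^*+y_2^*$ or $F_3<\bar y$. By compactness, $F^t\ne y^*$ on $\partial Q_s$ for large $t$.

The map $(F_1,F_2)$ has rank two at $w^*$, because two coordinates of $w^*$ differ. So it has a continuous right inverse $\psi$, with values in $(-1,1)^J$, on a closed square centered at $(y_1^*,y_2^*)$. Let $\chi:[0,1]\to\artanh(\Pi_s)$ be a path from a boundary point to a point where $F_3>\bar y$. Each component of
\[
(\eta,\tau)\longmapsto F(\psi(\eta),\chi(\tau))-y^*
\]
has strictly opposite signs on the corresponding pair of faces of its three-dimensional domain. For large $t$ this remains true with $F^t$ in place of $F$. The Poincar\'e--Miranda theorem then gives a zero, which proves the claim. Fix such a $t$.

Now add $k$ input coordinates, and extend the old inputs by zeros. The parameters become $(\theta,w^1,\dots,w^k)$, where $w^i\in\R^h$ is the $i$-th new column of the first layer. Since $\tilde W^1$ is invertible at $\theta^*$, there are $x,x'\in\R^h$ whose first-layer activations at $\theta^*$ are $a$ and $a'$. For each $i$, add the inputs
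\[
(x,-\mathbf e_i),\qquad(x,\mathbf e_i),\qquad(x',\mathbf e_i).
\]
Choose their targets so that, when $\theta=\theta^*$, fitting them is equivalent to $F^t(w^i)=y^*$.

Let $Q_0$ be a box centered at $\theta^*$ that contains no other zero of the old loss. The old samples do not involve the $w^i$, so every zero of the new loss with $\theta\in Q_0$ has $\theta=\theta^*$. By the claim, the $P^k$ disjoint boxes $Q_0\times Q_{s_1}\times\dots\times Q_{s_k}$, with $1\le s_i\le P$, are traps. \qed

\subsection{A folding map}

For $K>0$ and $\tau\in[-1,1]$, define
\begin{align*}
T(\tau)&=\tanh\Big(K\big[19\tanh(K(19\tau+10))-\tanh(K\tau)-19\big]\Big),\\
R(\tau)&=\begin{cases}\tanh(K(19\tau+10))-\tanh(K\tau)&\text{if $N$ is even},\\ T(\tau)+1&\text{if $N$ is odd}.\end{cases}
\end{align*}
Note that $R\le2$. We write $T^r$ for the $r$-th iterate.

\begin{lemma}\label{lem:fold}
For every $\eta>0$ and all large $K$, there are $2^r$ disjoint compact intervals in $I=[-\frac34,\frac34]$ such that $R\circ T^r$ is less than $\eta$ at their endpoints and greater than $2-\eta$ somewhere in each.
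\end{lemma}

\begin{proof}
As $K\to\infty$, we have $T(\pm\frac34)\to-1$, $T(-\frac14)\to1$, $R(\pm\frac34)\to0$ and $R(-\frac14)\to2$. Let $K$ be large and let $I'\subset I$ be a compact interval. By the intermediate value theorem, each of $(-\frac34,-\frac14)$ and $(-\frac14,\frac34)$ contains a compact interval that $T$ maps onto $I'$, with endpoints going to endpoints. By induction, $I$ contains $2^r$ disjoint compact intervals that $T^r$ maps onto $I$ in the same way. These have the required properties.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:narrow}}

Take $W^1=[0,\mathrm{Id}]$. In even hidden layers, set $a_1=K(19z_1+10)$ and $a_2=-Kz_1$. In odd hidden layers $l\ge3$, set $a_1=K(19z_1+z_2-19)$. All other activations in these layers are zero. Let the output be $z_1^N+z_2^N$ if $N$ is even, and $z^N_1+1$ if $N$ is odd. Then $G(z)=R(T^r(z_1))$. By Lemma~\ref{lem:fold}, for large $K$ condition (F2) holds with $J=\{2,\dots,h\}$, $\bar z=\one$, $\bar y=1$ and $P=2^r$.

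Perturb $\tilde W^3,\dots,\tilde W^N$ slightly to make them invertible. At $z^1=\one$, the gradient $\delta$ of the output with respect to $a^2$ is now nonzero. Add $\eta\delta\sum_{j\in J}(z^1_j-1)$ to $a^2$, with $\eta>0$ small. This gives $\partial_jG(\one)=\eta|\delta|^2>0$ for $j\in J$, and (F2) persists. So the open set of $2^r$-folding networks is nonempty.

The symmetries in Theorem~\ref{th:fef} form a finite group of linear maps. Hence this open set contains a ball on which $\theta\mapsto f_\theta$ is injective. Choose $\theta^*$ in the ball so as to maximize the dimension $d$ of the span of $\{\nabla_\theta f_\theta(x):x\in\R^h\}$. Choose inputs $x_1,\dots,x_d$ whose gradients form a basis of this span at $\theta^*$. By maximality, they do so at all nearby points as well.

The equations $f_\theta(x_i)=f_{\theta^*}(x_i)$ locally define a connected manifold of codimension $d$, along which every $f_\theta(x)$ is constant. By injectivity, this manifold is a point. So $d$ is the number of parameters, $(h+1)(hN+1)$, and these $d$ samples isolate $\theta^*$. \qed

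\subsection{Proof of Proposition~\ref{pr:wide}}

\subsubsection{The reference weights}

The integers $82i+(i^2\bmod41)$, for $0\le i\le39$, form a Sidon set \cite{ET}: a sum of two of them determines the unordered pair. Put
\[
g_i=1+5\big(82i+(i^2\bmod41)\big),\qquad E=\{0,\pm g_0,\dots,\pm g_{39}\}.
\]
Then $g_0=1$ and all $g_i<2\cdot10^4$. By the Sidon property and reduction modulo $5$, a nonzero integer is the sum of at most one unordered pair from $E$. Index the neurons of each layer by $\Z_h$. Since $E=-E$ and $h\ge10^5$,
\begin{equation}\label{eq:sidon}
|(i+E)\cap(j+E)|\le2\qquad\text{for distinct }i,j\in\Z_h .
\end{equation}
Split $E\setminus\{0\}$ into two sets, each with $20$ positive and $20$ negative elements:
\[
E_0=\{-g_0,g_1,\pm g_2,\dots,\pm g_{20}\},\qquad E_1=\{g_0,-g_1,\pm g_{21},\dots,\pm g_{39}\}.
\]
Reading the subscript of $E_l$ modulo $2$, define
\[
(A_lz)_j=19z_j+\sum_{d\in E_l}\sgn(d)\,z_{j+d}.
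\]
All row and column sums of $A_l$ equal $19$. The matrix is invertible, because $A_l-19\,\mathrm{Id}$ is the sum of an antisymmetric matrix and a matrix of norm at most $2$. Suppose that $z\in[-1,1]^h$ has $z_i=\pm1$ and differs from $\one$ in at most $n$ positions of $i+E$. Then
\begin{equation}\label{eq:margin}
z_i(A_lz)_i\ge19-2n .
\end{equation}

Cut $\Z_h$ into $\lfloor h/10^5\rfloor$ arcs with lengths in $[10^5,2\cdot10^5)$. The $s$-th \emph{class} consists of the $s$-th points of those arcs that have one. There are fewer than $2\cdot10^5$ classes, and they partition $\Z_h$. Points of a class are at cyclic distance at least $10^5$. So a set $i+E$ meets $(j+E)\cup(j+1+E)$ for at most one $j$ in a given class.

\subsubsection{Patterns that constrain one neuron}

Fix a phase $\phi\in\{0,1\}$. For $\xi\in\{\pm1\}^E$, write $s_l(\xi)=\sum_{d\in E_l}\sgn(d)\xi_d$. For $q\in\{\pm1,\pm3,\pm5\}$, put $p=19+q$ and $\omega=\sgn q$. Let $\Xi$ be the set of $\xi$ that satisfy, for one of these $q$,
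\[
s_\phi(\xi)=\xi_0(p-38),\qquad s_{\phi+1}(\xi)=\xi_0(12-\omega p).
\]
The prescribed sums are even and at most $30$ in absolute value, so every pair $(q,\xi_0)$ occurs. With $\epsilon(\xi)=\omega\xi_0$, we have
\begin{equation}\label{eq:twostep}
19\xi_0+s_\phi(\xi)=\epsilon(\xi)\,|q|,\qquad 19\epsilon(\xi)+s_{\phi+1}(\xi)=\xi_0\,(12-|q|).
\end{equation}

\begin{lemma}\label{lem:gadget}
There is a function $\gamma:\Xi\to\R$ such that every nonzero affine function $\Lambda$ on $\R^E$ satisfies
\[
\sum_{\xi\in\Xi}\gamma(\xi)\epsilon(\xi)\Lambda(\xi)=0,\qquad\sum_{\xi\in\Xi}\gamma(\xi)\Lambda(\xi)^2>0 .
\]
\end{lemma}

\begin{proof}
For each sign $\omega$, solve the $3\times3$ Vandermonde system
\[
\sum_{q:\,\sgn q=\omega}\gamma_q\,(1,p,p^2)=(\tfrac12,0,\tfrac12).
\]
Define $\gamma$ by spreading the signed mass $\gamma_q/2$ uniformly over the patterns with given $(q,\xi_0)$. Then the $\gamma$-weighted sums of $1$ and $p^2$ equal $1$, and those of $p$, $\omega$, $\omega p$ and $\omega p^2$ vanish. So does the sum of $\xi_0$ times any function of $q$.

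Write $\Lambda=b+\alpha_0\xi_0+\sum_{d\ne0}\alpha_d\sgn(d)\xi_d$. Let $\alpha$ and $\alpha'$ be the means of the $\alpha_d$ over $E_\phi$ and $E_{\phi+1}$, and let $\nu$ and $\nu'$ be the corresponding sums of squared deviations. Put $\beta=\alpha_0-38\alpha+12\alpha'$.

For a uniform pattern with given $(q,\xi_0)$, the two groups of $40$ signs $\sgn(d)\xi_d$ are independent, and each is uniform subject to its sum. In a group with sum $s$, the product of two different signs has mean $(s^2-40)/1560$. Hence $\Lambda$ has mean and variance
\[
b+\xi_0(\beta+\alpha p-\alpha'\omega p)\qquad\text{and}\qquad\frac{(1600-s_\phi^2)\nu+(1600-s_{\phi+1}^2)\nu'}{1560}.
\]
It follows that $\sum\gamma\epsilon\Lambda=\sum_q\gamma_q(\beta\omega+\alpha\omega p-\alpha'p)=0$, and
\[
\sum\gamma\Lambda^2=b^2+\beta^2+\alpha^2+\alpha'^2+\frac{155\,\nu+1455\,\nu'}{1560}.
\]
This is positive unless $\Lambda=0$.
\end{proof}

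\subsubsection{The inputs}

For $x\in\{\pm1\}^h$, define sign patterns and \emph{margins} by
\[
\zeta^0=x,\qquad\zeta^l=\sgn(A_l\zeta^{l-1}),\qquad\mu^l_j=|(A_l\zeta^{l-1})_j|.
\]
All margins are odd positive integers. We use two kinds of input.

The \emph{anchors} are the $h+1$ affinely independent points $\one$ and $\one-2\mathbf e_k$, $k\in\Z_h$. By \eqref{eq:margin}, they satisfy $\zeta^l=x$ for all $l$, and their margins are at least $17$.

A \emph{test} consists of a phase $\phi$, a class $\mathcal C$, a position $k\in\Z_h$ and a sign. Its \emph{tested set} is $V=\{j\in\mathcal C:k\notin j+E\}$. For $\xi$ in the set $\Xi$ of phase $\phi$, define $X(\xi)\in\{\pm1\}^h$ as follows:
\begin{itemize}
\item $X_{j+d}=\xi_d$ for $j\in V$ and $d\in E$;
\item $X_k$ is the chosen sign;
\item all other entries equal $1$.
\end{itemize}
Note that $X(\xi)$ is an affine function of $\xi$. Obtain $X'(\xi)$ from $X(\xi)$ by replacing the entries in $V$ by $\epsilon(\xi)$. The test contributes the inputs $X(\xi)$ if $\phi=1$, and $X'(\xi)$ if $\phi=0$, for all $\xi\in\Xi$.

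For $i\notin V$, both patterns differ from $\one$ in at most three positions of $i+E$, by \eqref{eq:sidon}. So \eqref{eq:margin} and \eqref{eq:twostep} show that the patterns alternate: $\zeta^{l-1}=X(\xi)$ when $l\equiv\phi\pmod2$, and $\zeta^{l-1}=X'(\xi)$ otherwise. They also give
\begin{equation}\label{eq:mu}
\mu_j^l=\begin{cases}|q|&l\equiv\phi,\\12-|q|&l\not\equiv\phi\end{cases}\quad(j\in V),\qquad\qquad\mu_i^l\ge13\quad(i\notin V).
\end{equation}

We take all anchors and all tests, keeping repeated inputs. Their number $m_0$ does not depend on $L$, and
\[
h<m_0\le h+1+8\cdot10^5\cdot2^{81}h .
\]

\begin{lemma}\label{lem:span}
Fix a neuron $j$ and a phase $\phi$. Sum over all tests of phase $\phi$ with $j\in V$, and over all $\xi\in\Xi$. Then $\sum\gamma\epsilon\hat X=0$, and $\sum\gamma\hat X\hat X^\top$ is positive definite.
\end{lemma}

\begin{proof}
For $w\in\R^{h+1}$ and a given test, the function $\xi\mapsto\langle w,\hat X(\xi)\rangle$ is affine. Lemma~\ref{lem:gadget} gives the first claim. It also gives $\sum\gamma\langle w,\hat X\rangle^2\ge0$, with equality only if all these affine functions are zero.

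Suppose they are. For $k\notin j+E$, compare the two tests that use the class of $j$ and the position $k$. Both have $j\in V$, and they differ only in $X_k$, so $w_k=0$. The affine function is then $w_{\mathrm{bias}}+\sum_{d\in E}w_{j+d}\xi_d$. Hence $w=0$.
\end{proof}

\subsubsection{Isolating the network}

Fix $h$ and $L$, and let $K\to\infty$. Implied constants may depend on $h$ and $L$. Write
\[
W^l=[0,KA_l]+U^l\qquad(1\le l\le N),
\]
where $u=(U^1,\dots,U^N)$ lies in the closed unit ball. Let $U_j^l$ be the $j$-th row of $U^l$. Call a function of $u$ \emph{negligible} if its $C^1$ norm is at most $K^{O(1)}e^{-2K}$.

For each of our inputs, induction on $l$ shows that $z^l-\zeta^l$ and $a^l-KA_l\zeta^{l-1}-U^l\hat\zeta^{l-1}$ are negligible. Since $\tanh'(a)=4e^{-2|a|}/(1+e^{-2|a|})^2$, we get
\begin{equation}\label{eq:tail}
\tanh'(a_j^l)=4e^{-2K\mu_j^l}\exp\!\big(-2\zeta_j^l\langle U_j^l,\hat\zeta^{l-1}\rangle\big)\,(1+\text{negligible}).
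\end{equation}

\paragraph{The output layer.}
Give each anchor $x$ the target $\sum_jx_j$. Let $Z(u)$ be the square matrix whose columns are the vectors $\hat z^N$ of the anchors. It differs negligibly from a fixed invertible matrix. So the anchors are fitted by exactly one output row $W^L=v(u)$, and $v(u)-(0,\one^\top)$ is negligible. Let $\theta(u)$ be the resulting parameter.

\paragraph{A linear combination of the predictions.}
For a test input, put
\[
\rho^l=0\quad\text{if }l\equiv\phi,\qquad\qquad\rho^l=|q|-6\le-1\quad\text{if }l\not\equiv\phi .
\]
By \eqref{eq:mu},
\begin{equation}\label{eq:rho}
\rho^{l+1}-(\mu_j^l-6)\le\rho^l,\qquad\text{with equality exactly when }j\in V .
\end{equation}
Give this input the coefficient $\pi=-\gamma(\xi)\epsilon(\xi)e^{2K\rho^{N+1}}$, which is bounded in $K$. Summing over all test inputs, define
\[
\Phi(u)=\sum_i\pi_if_{\theta(u)}(x_i).
\]
We will show that $\Phi$ has a strict local minimum at a point $u_K=O(e^{-K})$.

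\paragraph{The normalized gradient.}
With the output row $v$ held fixed, backpropagation gives a sum over paths:
\begin{equation}\label{eq:paths}
\nabla_{U_j^l}f=\hat z^{l-1}\sum_{j=j_l,j_{l+1},\dots,j_N}v_{j_N}\prod_{s=l}^N\tanh'(a^s_{j_s})\prod_{s=l+1}^N\tilde W^s_{j_sj_{s-1}} .
\end{equation}
We have $dv=-v\,(dZ)\,Z^{-1}$. So $\nabla_{U_j^l}\Phi$ is a combination of the expressions \eqref{eq:paths} over all inputs. The test inputs have the coefficients $\pi_i$. The anchors have as coefficients the entries of $-Z^{-1}\sum_i\pi_i\hat z^N(x_i)$, which are bounded in $C^1$. Set
\[
\kappa_l=(4e^{-12K})^{N-l+1}(19K)^{N-l},\qquad(\Psi_K)_j^l=\kappa_l^{-1}\nabla_{U_j^l}\Phi .
\]
By \eqref{eq:tail}, the contribution of one input and one path to $(\Psi_K)_j^l$ is $e^{2K\Delta}$ times a function bounded in $C^1$. Here $\Delta$ is the integer
\[
\Delta=\rho^{N+1}-\sum_{s=l}^N(\mu^s_{j_s}-6),
\]
where $\rho^{N+1}=0$ for anchors. For anchors, $\Delta<0$. For test inputs, \eqref{eq:rho} gives $\Delta\le\rho^l\le0$, and $\Delta=0$ exactly when $l\equiv\phi$ and the path stays in $V$. All terms with $\Delta<0$ are negligible.

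The matrices $A_s$ do not connect different points of $V$. So for $i,i'\in V$,
\[
\frac{\tilde W^s_{ii'}}{19K}=\delta_{ii'}+\frac{U^s_{ii'}}{19K},
\]
where $\delta_{ii'}$ is the Kronecker symbol. Only constant paths survive in the limit, and the corrections of order $1/K$ vanish at $u=0$. Therefore
\begin{equation}\label{eq:conv}
\|\Psi_K-\Psi\|_{C^1}=O(1/K),\qquad|\Psi_K(0)-\Psi(0)|=O(e^{-K}),
\end{equation}
where
\[
\Psi_j^l(u)=-\sum\gamma\,\epsilon\,\exp\Big(-2\sum_{s=l}^N\zeta_j^s\langle U_j^s,\hat\zeta^{s-1}\rangle\Big)\hat X .
\]
The outer sum is that of Lemma~\ref{lem:span}, with $\phi\equiv l$.

\paragraph{The strict minimum.}
Lemma~\ref{lem:span} gives $\Psi(0)=0$. Order the rows $U_j^l$ layer by layer. Since $\Psi_j^l$ depends only on the $U_j^s$ with $s\ge l$, the matrix $H=D\Psi(0)$ is block upper triangular. In the sum defining $\Psi_j^l$ we have $\zeta_j^l=\epsilon$ and $\zeta^{l-1}=X$. So the diagonal blocks of $H$ are the matrices $2\sum\gamma\hat X\hat X^\top$, which are positive definite by Lemma~\ref{lem:span}. Hence all leading principal minors of $H$ are positive.

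By \eqref{eq:conv}, for large $K$ the map $u\mapsto u-H^{-1}\Psi_K(u)$ is a $\frac12$-contraction of a fixed small ball about $0$ into itself. Its fixed point $u_K$ is a critical point of $\Phi$, and $|u_K|\le2|H^{-1}\Psi_K(0)|=O(e^{-K})$.

Since $D\Psi_K(u_K)\to H$, the leading principal minors of $D\Psi_K(u_K)$ are positive for large $K$. The Hessian of $\Phi$ at $u_K$ is obtained from this matrix by multiplying its rows by the positive numbers $\kappa_l$. So the Hessian also has positive leading principal minors. It is symmetric, and hence positive definite by Sylvester's criterion.

Put $\theta^*=\theta(u_K)$, and give each test input the target $f_{\theta^*}(x_i)$. Any parameter near $\theta^*$ that fits the anchors has the form $\theta(u)$. If it also fits the tests, then $\Phi(u)=\Phi(u_K)$, which forces $u=u_K$. Thus $\theta^*$ is an isolated point of $S_0$.

\subsubsection{The isolated network is folding}

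For large $K$, the matrix $\tilde W^1=KA_1+O(e^{-K})$ is invertible. At $z^1=\one$, every later hidden activation equals $19K+o(1)$. Hence
\[
\nabla G(\one)^\top=(4Ke^{-38K})^{N-1}\big(\one^\top A_N\cdots A_2+o(1)\big).
\]
Since $\one^\top A_N\cdots A_2=19^{N-1}\one^\top$, condition (F1) holds.

Let $J^c$ be the first class, which has $n=\lfloor h/10^5\rfloor$ points. For $j\in J^c$, \eqref{eq:sidon} gives $(j+E)\cap(j+1+E)=\{j,j+1\}$. So the four sets
\[
j+E_0,\qquad j+1+(E_0\setminus\{-1\}),\qquad j+(E_1\setminus\{1\}),\qquad j+1+E_1
\]
are disjoint and avoid $j$ and $j+1$. Their sizes are $40,39,39,40$. Choose the signs $\bar z$ on them so that their sums, weighted by the signs of the offsets $d$, are $10,-19,-19,20$, respectively. Set all remaining entries of $\bar z$, including $\bar z_{j+1}$, equal to $1$.

Suppose that the state agrees with $\bar z$ outside the pairs $\{j,j+1\}$, $j\in J^c$. With the reference weights $KA_l$, the next activations are
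\[
\begin{array}{lll}
l\text{ even:}&a_j=K(19z_j+10),&a_{j+1}=K(19z_{j+1}-z_j-19),\\[2pt]
l\text{ odd:}&a_j=K(19z_j+z_{j+1}-19),&a_{j+1}=K(19z_{j+1}+20)\ge K.
\end{array}
\]
Every other neuron $i$ has $\bar z_ia_i\ge11K$, by \eqref{eq:sidon} and \eqref{eq:margin}, whatever the values of the pairs in $[-1,1]^2$.

Round the outputs of these other neurons to $\bar z_i$, and in odd layers round the output of neuron $j+1$ to $1$. An even layer followed by an odd layer then sends $(z_j,z_{j+1})=(\tau,1)$ to $(T(\tau),1)$. The rounding and the perturbation $u_K$ cause an error of $O(e^{-K})$ in each layer, and each layer is $O(K)$-Lipschitz. So, uniformly in $\tau\in[-1,1]^{J^c}$,
\[
G(\bar z,\tau)=G_0+\sum_{j\in J^c}R(T^r(\tau_j))+O(K^Ne^{-K}),
\]
where $G_0$ is the sum of the entries of $\bar z$ outside the pairs.

Apply Lemma~\ref{lem:fold} with $\eta=1/(2n)$, and form the $2^{rn}$ products of $n$ of its intervals. On the boundary of each product, the sum over $J^c$ is less than $2(n-1)+\frac12$. At some point of each product, it exceeds $2n-\frac12$. For large $K$, this proves (F2) with $\bar y=G_0+2n-1$ and $P=2^{rn}$. \qed

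\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:three}}

Use Proposition~\ref{pr:wide} if $h\ge10^5$, and Proposition~\ref{pr:narrow} otherwise. Since $r\ge N/5$ for $N\ge4$, both give $\log_2P\ge hN/10^6$. We have $m_0\le C_0h$ in the first case and $m_0\le10^{10}L$ in the second. So for a large absolute constant $C$, the hypotheses of Theorem~\ref{th:main} imply $m\ge2m_0+12$.

Apply Proposition~\ref{pr:amp} with $k=\lfloor(m-m_0)/3\rfloor\ge m/6$. Repeat samples to reach exactly $m$; this does not change $S_0$. The input dimension is $h+k\le m$, and the number of traps is $P^k\ge2^{\ell/(6\cdot10^6)}$. In case (a), $m_0$ and hence $k$ do not depend on $L$. This proves Theorem~\ref{th:main}.

For $h=3$, Proposition~\ref{pr:narrow} gives $m_0=12L-8$ and $\log_2P=r\ge(L-4)/2$. Taking $k=L$ and repeating eight samples proves Theorem~\ref{th:three}. \qed

\subsection{Proof of Corollary~\ref{cor:stable}}

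Let $3c_1>0$ be the minimum of $\Loss$ on the boundaries of the $M$ traps, and put $c_2=2c_1$. For small $\lambda$ and nearby data, the new objective differs from $\Loss$ by less than $c_1$ on all the traps. For $c\in[c_1,c_2]$, its sublevel set then meets every trap and avoids their boundaries. So it has at least $M$ components.

The logistic function is $g(t)=\frac12(1+\tanh\frac t2)$. Hence logistic and $\tanh$ networks correspond under an invertible linear change of parameters, and the same argument applies to the images of the traps.

Finally, apply $g$ to the output and to the targets. The MSE loss is continuous and nonnegative, and it vanishes exactly when $f_\theta(x_i)=y_i$ for all $i$. The same is true of the BCE loss after subtracting the entropy of the targets. The argument above uses only these properties. \qed

\end{document}
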